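# Recovering local tail indices and return levels when the covariate is the location of the maximum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional tail index estimators are applied to catalogues in which each event, such as a storm, is reduced to its maximum and the place where this maximum occurs. The resulting map is in general not the map of the tail indices at fixed sites. We determine the exact relation between the two, on any compact metric space and for any continuous dependence structure satisfying a large deviation principle. Wherever the conditional index is positive, the site index exists in the logarithmic sense and is given by an explicit nonexpansive transform. Under Gaussian dependence this transform is related to an eikonal equation, and under Brown–Resnick dependence its output is constant. When the dependence is unknown and the conditional index is positive and continuous, we describe all site indices compatible with the data. When the dependence is known and satisfies an anticoncentration condition, we estimate the site index at the minimax rate under Hölder and second-order conditions, and we estimate extreme site quantiles as well.

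**AMS Subject Classifications:** 60F10, 60G70, 62G20, 62G32.

**Keywords:** Conditional tail index, location of the maximum, limit set, competing risks, minimax rate.

## 1 Introduction

The design of a sea wall or the pricing of a property policy depends on the tail of a hazard at one site. For heavy tails the key parameter is the tail index, classically estimated as in Hill [14]. Its dependence on a random covariate has been studied by Wang and Tsai [22], Daouia *et al.* [5] and Goegebeur *et al.* [11], among others.

Gardes and Stupfler [10] estimate the index $\gamma(x)$ of $Y$ given $X=x$ when $X$ lies in a metric space. In their application, $Y$ is the largest wind speed of a hurricane and $X$ is the place where it was reached. Their map suggests heavy tails in much of the Gulf of Mexico and lighter tails in the Caribbean Sea. This covariate, however, is selected by the response. If $W(x)$ is the largest wind speed that a storm produces at $x$, the event $X=x$ requires $W(x')\le W(x)$ at every other site, including the sites with heavier tails. Thus $\gamma(x)$ need not be the tail index $\gamma_W(x)$ of $W(x)$, which is the quantity relevant to local risk.

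With finitely many sites, recovering the margins from $(X,Y)$ is a competing risks problem. Tsiatis [20] showed that the dependence is not identifiable and Peterson [17] gave sharp bounds on the margins. Zheng and Klein [24] and Carrière [3] recovered the margins under a known copula; see Gueye *et al.* [12] for recent work on two risks. With a continuum of sites, the location of the maximum of a given process was studied by Resnick and Roy [18] and Samorodnitsky and Shen [19]. To our knowledge, none of this work recovers the margins of a general field from $(X,Y)$, or relates $\gamma_W$ to $\gamma$.

We solve both problems. Our main result is that, on $\{\gamma>0\}$, the logarithmic index $\gamma_W$ is determined by $\gamma$ and by the limit set of the dependence structure, whenever the latter satisfies a large deviation principle. This set is the functional version of the object studied by Davis *et al.* [6], de Valk [9] and Nolde and Wadsworth [16]. We make no tail assumption on the margins of $W$: the existence of $\gamma_W$ is part of the conclusion.

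Section 2 introduces the model and the transform. The main results are stated in Section 3 and applied to two dependence models in Section 4. Section 5 returns to the hurricane map. All proofs are in the Appendix.

## 2 Framework

Let $E$ be a compact metric space, with open balls $B(x,h)$. Let $C_+$ be the set of nonnegative continuous functions on $E$, with the uniform norm $\|\cdot\|$. We consider fields

$$W(x)=G(x,Z(x)),\tag{1}$$

where $Z$ is a random element of $C_+$, and $G:E\times[0,\infty)\to[0,\infty)$ is upper semicontinuous and nondecreasing in its second argument. The law of $Z$ describes the dependence and $G$ describes the margins. For instance, if $W$ is positive and continuous, with marginal distribution functions $F_x(y)$ jointly continuous and increasing in $y>0$, one may take $Z(x)=-\log(1-F_x(W(x)))$.

Let $Y=\max_E W$ and let $X$ be a random point with $W(X)=Y$. Ties may be broken in any way. We call the law $\nu$ of $(X,Y)$ the *peak law*. A family of probabilities $P(h,y)$ is said to have *exponent* $a$ if

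$$\lim_{h\downarrow0}\liminf_{y\to\infty}\frac{-\log P(h,y)}{\log y}=\lim_{h\downarrow0}\limsup_{y\to\infty}\frac{-\log P(h,y)}{\log y}=a .$$

Our tail assumption concerns the observable law only.

**(M1)** For every $x\in E$, $\mathbb P(X\in B(x,h),Y\ge y)$ has an exponent $p(x)=1/\gamma(x)\in(0,\infty]$. The set $E_+=\{p<\infty\}$ is nonempty, and $-\log\mathbb P(Y\ge y|X=x)/\log y\to p(x)$ for $\mathbb P_X$-almost every $x\in E_+$.

The *site index* $\gamma_W(x)$ is the reciprocal of the exponent of $\mathbb P(W(x')\ge y\text{ for some }x'\in B(x,h))$, when this exponent exists. We use two conditions on the dependence.

**(A1)** As $t\to\infty$, $Z/t$ satisfies a large deviation principle in $C_+$ with speed $t$ and rate function $I$, where $I(sf)=sI(f)$ for $s\geq 0$. The limit set $\mathcal G=\{I\le1\}$ is compact, and $\max_{f\in\mathcal G}f(x)=1$ for every $x$.

**(A2)** Each $Z(x)$ is unbounded, and $\mathbb P(\max_E(Z-L)=0)=0$ for every lower semicontinuous $L:E\to[0,\infty]$.

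Under (A1), $\{I\le s\}=s\mathcal G$ and $\|f\|\le I(f)$.

We now define the transform. Let $p:E\to(0,\infty]$ be bounded away from $0$. A function $b:E_+\to[0,\infty)$ is *admissible* if for each $x\in E_+$ there is a function $f$, called a witness at $x$, such that

$$f\in p(x)\mathcal G,\qquad f(x)=b(x),\qquad f\le b\ \text{ on }E_+ .$$

We let $Tp$ be the pointwise supremum of all admissible functions. Informally, a witness is the profile of a storm that is no rarer than the storms peaking at $x$, and that is nowhere more extreme than at $x$.

On a finite set of sites, $Tp$ is computed in one pass. Label the sites so that $p(x_1)\le p(x_2)\le\cdots$ and put

$$a(x_j)=\max\{f(x_j):\ f\in p(x_j)\mathcal G,\ f(x_i)\le a(x_i)\text{ for all }i<j\}.\tag{2}$$

This resembles the ordered scheme of Tsitsiklis [21] for eikonal equations.

**Proposition 1.** *Assume (A1).*

*i) $Tp$ is admissible and $\inf p\le Tp\le p$. If $p$ and $p'$ are bounded away from $0$ and $\infty$, then*

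$$\|\log Tp-\log Tp'\|\le\|\log p-\log p'\|.$$

*ii) Let $p$ be finite and continuous. Let finite sets $E_N\subset E$ converge to $E$, and let compact sets $\mathcal G_N\subset C_+$, star-shaped about $0$, converge to $\mathcal G$, both in Hausdorff distance. Let $p_N>0$ satisfy $\max_{E_N}|p_N-p|\to0$. Then the output $a_N$ of (2) for $(E_N,\mathcal G_N,p_N)$ satisfies $\max_{E_N}|a_N-Tp|\to0$.*

## 3 Asymptotic properties

### 3.1 Main results

We begin with the inversion formula.

**Theorem 1.** *Assume (M1) and (A1). At every $x\in E_+$ the site index exists, and*

$$1/\gamma_W(x)=T(1/\gamma)(x).$$

*Moreover, for $\mathbb P_X$-almost every $x\in E_+$,*

$$\mathbb P(W(x)\ge y)=y^{-1/\gamma_W(x)+o(1)}\quad\text{as }y\to\infty .$$

The next result is nonasymptotic and does not use (A1). It shows that the peak law says nothing about the dependence, but determines the margins once the dependence is given.

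**Theorem 2.** *i) Assume (A2). Every probability measure on $E\times[0,\infty)$ is the peak law of a field (1) with the given law of $Z$.*

*ii) Let $W$ and $W'$ be fields (1) with the same, arbitrary, law of $Z$. Let $\mu$ be a finite measure on $E$ and $y_0\ge0$. Suppose that on $E\times(y_0,\infty)$ their peak laws have densities $g\le g'$ with respect to $\mu(dx)\,dy$, with $g'>0$. Then for $\mu$-almost every $x$,*

$$\mathbb P(W(x)\ge y)\le\mathbb P(W'(x)\ge y)\quad\text{for all }y>y_0 .$$

*In particular, equality holds if $g=g'$.*

Together, these theorems tell us exactly what can be said when the dependence is unknown.

**Corollary 1.** *Let $\nu$ satisfy (M1) with $\gamma$ positive and continuous. Consider all fields (1) that satisfy (A1) and have peak law $\nu$. Their site indices are exactly the continuous functions $\gamma_W$ such that*

$$\gamma\le\gamma_W\le\max_E\gamma .$$

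### 3.2 Estimation

Let $E=[0,1]^d$ with the maximum norm $|\cdot|$, and suppose that $n$ independent copies of $(X,Y)$ are observed. Fix $\beta\in(0,1]$, $\rho<0$ and $K>1$.

**(M2)** $X$ has a density. On $E\times[K,\infty)$, the pair $(X,\log Y)$ has density

$$g(x,t)=c(x)\exp(-p(x)t+\Delta(x,t)),\qquad|\Delta(x,t)|\le Ke^{\rho p(x)t},$$

where $c$ and $p$ take values in $[1/K,K]$ and, for $u=|x-x'|>0$,

$$|p(x)-p(x')|\le Ku^\beta,\qquad|\log c(x)-\log c(x')|\le Ku^\beta\log(e/u).$$

This condition implies (M1). Define

$$\varepsilon_n=\Big(\frac{\log n}{n}\Big)^{1/(2+1/|\rho|+d/\beta)},\quad h=\lceil\varepsilon_n^{-1/\beta}\rceil^{-1},\quad k=\lceil\varepsilon_n^{-2}\log n\rceil,\quad t_n=\frac K{|\rho|}\log\frac1{\varepsilon_n}.$$

Partition $E$ into cubes of side $h$. Let $Y_{(1)}\ge Y_{(2)}\ge\cdots$ be the responses in the cube containing $x$, and set

$$\frac1{\hat p(x)}=\frac1k\sum_{i=1}^k\log\frac{Y_{(i)}}{Y_{(k+1)}},\qquad\hat g(x,t)=\frac{k\hat p(x)}{nh^d}\exp\big(-\hat p(x)(t-\log Y_{(k+1)})\big).$$

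The first quantity is the local Hill estimator, as in equation (4) of [10]. The second is an extrapolation in the manner of Weissman [23]. Our estimator of the site index is

$$\hat\gamma_W=1/T\hat p .$$

We also estimate the site quantile $q_W(\alpha|x)=\max\{y:\mathbb P(W(x)\ge y)\ge\alpha\}$. Let $\hat\nu$ be a law under which $(X,\log Y)$ has density $\hat g$ on $E\times(t_n,\infty)$, the remaining mass being placed on $\{Y=1\}$. Let $\hat W$ be any field with peak law $\hat\nu$ given by Theorem 2 i), and put $\hat q_W=q_{\hat W}$. The estimators take arbitrary values whenever these definitions fail.

**Theorem 3.** *There are positive constants $C$, $c_0$ and $n_0$, depending only on $(d,\beta,\rho,K)$, with the following properties. Under (M2) and for $n\ge n_0$, statements i) and ii) hold on an event of probability at least $1-C/n$.*

*i) If (A1) holds, then $\|\hat\gamma_W-\gamma_W\|\le C\varepsilon_n$.*

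*ii) If (A2) holds, then for almost every $x$ and all $\alpha\in(0,1)$ such that $q_W(\alpha|x)\ge e^{2t_n}$,*

$$\left|\frac{\log\hat q_W(\alpha|x)}{\log q_W(\alpha|x)}-1\right|\le C\varepsilon_n .$$

*iii) For every law of $Z$ satisfying (A1) and (A2),*

$$\liminf_{n\to\infty}\ \inf_{\tilde\gamma}\ \sup\ \mathbb P\big(\|\tilde\gamma-\gamma_W\|\ge c_0\varepsilon_n\big)\ge1/2 .$$

*The infimum is over all estimators, and the supremum is over the fields (1) with this law of $Z$ whose peak law satisfies (M2).*

Up to its logarithmic factor, $\varepsilon_n$ is the rate computed in Section 3.2 of [10] for $\gamma$ at a single point. Correcting for the selection of the covariate therefore costs no power of $n$. Since $W(x)\le Y$, part ii) also gives $\hat q_W/q_W\to1$ in its range of levels whenever $\varepsilon_n\log(1/\alpha)\to0$. This reaches far beyond the sample.

### 3.3 Discussion of the hypotheses

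Let $q(\alpha|x)$ be the upper $\alpha$-quantile of $Y$ given $X=x$. Suppose that $X$ has full support and that $\log\max(q(\alpha|x),1)/\log(1/\alpha)$ converges uniformly, as $\alpha\downarrow0$, to a continuous function $\gamma\not\equiv0$. Integrating the conditional survival function over small balls then gives (M1). This covers the model of [10] when its regular variation is uniform, and it allows regions where $\gamma=0$.

The estimator $\hat\gamma_W$ uses the dependence only through $\mathcal G$. This set can be learned from independent copies $Z_1,\dots,Z_N$ of $Z$, obtained for instance from a simulator whose margins need not be correct. Indeed, under (A1), $N\,\mathbb P(Z/\log N\in F)\to0$ for every closed set $F$ disjoint from $\mathcal G$, and $N\,\mathbb P(Z/\log N\in O)\to\infty$ for every open set $O$ meeting $\mathcal G$. Hence, as in [6],

$$\mathcal G_N=\{sZ_i/\log N:\ 0\le s\le1,\ i\le N\}$$

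converges to $\mathcal G$ in probability. By Proposition 1 ii), the recursion (2) with $\hat p$ and $\mathcal G_N$ is uniformly consistent on refining grids.

## 4 Two dependence models

### 4.1 Gaussian dependence

Let $\xi$ be a continuous centered Gaussian field with unit variance, correlation function $R$ and reproducing kernel Hilbert space $H$. Put $Z=-\log(1-\Phi(\xi))$, where $\Phi$ is the standard normal distribution function. We write $u_+=\max(u,0)$.

**Proposition 2.** *Conditions (A1) and (A2) hold, with $\mathcal G=\{u_+^2:\|u\|_H\le1\}$. Assume further (M1), with $\gamma$ positive and continuous.*

*i) $\gamma_W\equiv\gamma$ if and only if $R(x,x')_+^2\le\gamma(x)/\gamma(x')$ for all $x,x'$.*

*ii) Let $E\subset\mathbb R^d$ and let $\xi$ be stationary, with $R$ of class $C^2$ and $\Lambda=-\nabla^2R(0)$ positive definite. Then $\gamma_W(x)>\gamma(x)$ at every interior point where $\gamma$ has a nonzero gradient. The function $\psi=\gamma_W^{-1/2}$ is Lipschitz, and at every interior point $x$ where it is differentiable,*

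$$\psi(x)^2+\nabla\psi(x)^\top\Lambda^{-1}\nabla\psi(x)\le1/\gamma(x).\tag{3}$$

*Equality holds if $u_x=\psi(x)R(\cdot-x)-\nabla\psi(x)^\top\Lambda^{-1}\nabla R(\cdot-x)$ is strictly below $\psi$ on $E\setminus\{x\}$.*

The gap between the two indices can be large. Let $E$ be the circle, $e(x)=(\cos x,\sin x)$, and $\xi(x)=\langle N,e(x)\rangle$ with $N$ standard normal in $\mathbb R^2$. For $0<\theta<1$,

$$\gamma(x)=\frac1{1+\theta^2+2\theta\cos x}\quad\text{gives}\quad\gamma_W(x)=\frac1{(1+\theta\cos x)^2}.\tag{4}$$

Where $\cos x=-\theta$, the ratio $\gamma_W/\gamma$ equals $1/(1-\theta^2)$, which is unbounded as $\theta\uparrow1$.

### 4.2 Brown–Resnick dependence

Let $\eta=\max_i\zeta_iV_i$, where $(\zeta_i)$ is a Poisson process on $(0,\infty)$ with intensity $\zeta^{-2}d\zeta$. The $V_i$ are independent copies of $V=\exp(\xi-\operatorname{Var}(\xi)/2)$, with $\xi$ any continuous centered Gaussian field. Put $Z=\log(1+\eta)$.

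**Proposition 3.** *Conditions (A1) and (A2) hold.*

*i) Under (M1), $\gamma_W(x)=\max_E\gamma$ at every $x$ where $\gamma(x)>0$.*

*ii) Let $W(x)=(1+\eta(x))^{\gamma_0(x)}$ with $\gamma_0$ positive and continuous, so that $W(x)$ is heavy-tailed with index $\gamma_0(x)$. At every $x$ where $\gamma_0(x)<\max_E\gamma_0$, the probabilities $\mathbb P(X\in B(x,h),Y\ge y)$ have infinite exponent, that is, $\gamma(x)=0$.*

## 5 Concluding remarks

Within our model, the two conclusions drawn from the hurricane map of [10] are not equally secure. Heavy-tailed peaks imply heavy-tailed local winds, since $\gamma_W\ge\gamma$. Light-tailed peaks do not imply light-tailed local winds. By Proposition 3, a field that is heavy-tailed everywhere can have light-tailed peaks everywhere outside its heaviest region. We have not reanalyzed the data and make no claim about actual Caribbean winds.

Theorem 1 yields a logarithmic index and does not assert that $W(x)$ is regularly varying. It also does not determine $\gamma_W$ where $\gamma=0$. Finally, we do not know the optimal rate for a site quantile at a single level.

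## References

[1] Barles, G., Perthame, B. (1987). Discontinuous solutions of deterministic optimal stopping time problems. *RAIRO Modél. Math. Anal. Numér.* 21, 557–579.

[2] Berry, S., Gandhi, A., Haile, P. (2013). Connected substitutes and invertibility of demand. *Econometrica* 81, 2087–2111.

[3] Carrière, J.F. (1995). Removing cancer when it is correlated with other causes of death. *Biom. J.* 37, 339–350.

[4] Crandall, M.G., Tartar, L. (1980). Some relations between nonexpansive and order preserving mappings. *Proc. Amer. Math. Soc.* 78, 385–390.

[5] Daouia, A., Gardes, L., Girard, S. (2013). On kernel smoothing for extremal quantile regression. *Bernoulli* 19, 2557–2589.

[6] Davis, R.A., Mulrow, E., Resnick, S.I. (1988). Almost sure limit sets of random samples in $\mathbb R^d$. *Adv. Appl. Probab.* 20, 573–599.

[7] Dembo, A., Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer.

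[8] Deuschel, J.-D., Stroock, D.W. (1989). *Large Deviations*. Academic Press.

[9] de Valk, C. (2016). Approximation and estimation of very small probabilities of multivariate extreme events. *Extremes* 19, 687–717.

[10] Gardes, L., Stupfler, G. (2014). Estimating the conditional tail index with an integrated conditional log-quantile estimator in the random covariate case. Preprint hal-01074694.

[11] Goegebeur, Y., Guillou, A., Stupfler, G. (2015). Uniform asymptotic properties of a nonparametric regression estimator of conditional tails. *Ann. Inst. H. Poincaré Probab. Statist.* 51, 1190–1213.

[12] Gueye, D., Helali, S., Wade, M. (2026). Max-stable survival copulas under dependent censoring: sharp identification and efficient inference. arXiv:2608.28867.

[13] Hall, P., Welsh, A.H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. *Ann. Statist.* 12, 1079–1084.

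[14] Hill, B.M. (1975). A simple general approach to inference about the tail of a distribution. *Ann. Statist.* 3, 1163–1174.

[15] McCann, R.J. (1995). Existence and uniqueness of monotone measure-preserving maps. *Duke Math. J.* 80, 309–323.

[16] Nolde, N., Wadsworth, J.L. (2022). Linking representations for multivariate extremes via a limit set. *Adv. Appl. Probab.* 54, 688–717.

[17] Peterson, A.V. (1976). Bounds for a joint distribution function with fixed sub-distribution functions: application to competing risks. *Proc. Natl. Acad. Sci. USA* 73, 11–13.

[18] Resnick, S.I., Roy, R. (1991). Random usc functions, max-stable processes and continuous choice. *Ann. Appl. Probab.* 1, 267–292.

[19] Samorodnitsky, G., Shen, Y. (2013). Is the location of the supremum of a stationary process nearly uniformly distributed? *Ann. Probab.* 41, 3494–3517.

[20] Tsiatis, A. (1975). A nonidentifiability aspect of the problem of competing risks. *Proc. Natl. Acad. Sci. USA* 72, 20–22.

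[21] Tsitsiklis, J.N. (1995). Efficient algorithms for globally optimal trajectories. *IEEE Trans. Automat. Control* 40, 1528–1538.

[22] Wang, H., Tsai, C.-L. (2009). Tail index regression. *J. Amer. Statist. Assoc.* 104, 1233–1240.

[23] Weissman, I. (1978). Estimation of parameters and large quantiles based on the $k$ largest observations. *J. Amer. Statist. Assoc.* 73, 812–815.

[24] Zheng, M., Klein, J.P. (1995). Estimates of marginal survival for dependent competing risks based on an assumed copula. *Biometrika* 82, 127–138.

## Appendix

For a field (1), put $L(x,y)=\min\{z\ge0:G(x,z)\ge y\}$, with $\min\emptyset=\infty$. This function is lower semicontinuous. It is nondecreasing and left-continuous in $y$, and

$$W(x)\ge y\iff Z(x)\ge L(x,y).\tag{5}$$

### A.1 Auxiliary results and their proofs

The first lemma collects elementary consequences of the hypotheses.

**Lemma 1.** *i) Under (A1), as $z\to\infty$, we have $-\log\mathbb P(\|Z\|\ge z)\sim z$, and $-\log\mathbb P(Z(x)\ge z)\sim z$ uniformly in $x$.*

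*ii) Under (M1), $p$ is lower semicontinuous, and for every nonempty closed $F\subset E$,*

$$\liminf_{t\to\infty}-t^{-1}\log\mathbb P(X\in F,Y\ge e^t)\ge\min_Fp .$$

**Proof of Lemma 1.** i) The upper bounds on both probabilities hold because $I\ge1$ on the closed set $\{\|f\|\ge1\}$. For the lower bounds, by compactness it suffices to consider sequences $x_n\to x$ and $z_n\to\infty$. Take $f\in\mathcal G$ with $f(x)=1$, and $\delta>0$. For large $n$, the event $\|Z/z_n-(1+2\delta)f\|<\delta$ implies $Z(x_n)\ge z_n$. Its probability is at least $\exp(-z_n(1+2\delta+o(1)))$.

ii) The value $p(x)$ is the supremum, over open sets $O\ni x$, of $\liminf_t-t^{-1}\log\mathbb P(X\in O,Y\ge e^t)$. This gives lower semicontinuity. A finite covering of $F$ gives the inequality. ∎

Call a lower semicontinuous function $b:E\to(0,\infty]$ a *barrier* if the following holds. Whenever $f\in C_+$ satisfies $f\le b$ and the contact set $\{f=b\}$ is nonempty, this set contains a point $x$ with $p(x)\le I(f)$. The next lemma is the comparison principle behind Theorem 1.

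**Lemma 2.** *Assume (A1) and $\inf p>0$. If $u$ is admissible and $b$ is a barrier, then $u\le b$ on $E_+$. In particular, an admissible barrier equals $Tp$ on $E_+$.*

**Proof of Lemma 2.** Suppose that $u(x_0)\ge\lambda b(x_0)$ for some $x_0\in E_+$ and $\lambda>1$. Let $f$ be a witness for $u$ at $x_0$. The upper semicontinuous function $f/b$ attains a finite maximum $\lambda'\ge\lambda$. The barrier property, applied to $f/\lambda'$, gives a point $x_1$ such that

$$f(x_1)=\lambda'b(x_1),\qquad p(x_1)\le I(f)/\lambda'\le p(x_0)/\lambda .$$

Then $x_1\in E_+$ and $u(x_1)\ge f(x_1)\ge\lambda b(x_1)$. Iterating produces points $x_j$ with $p(x_j)\le\lambda^{-j}p(x_0)$. This contradicts $\inf p>0$. ∎

The last lemma is a uniform bound of a standard type; compare [11]. Its constants depend only on $(d,\beta,\rho,K)$.

**Lemma 3.** *Assume (M2). For $n$ large, with probability at least $1-C/n$, we have for all $x\in E$ and $t\ge t_n$*

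$$|\hat p(x)-p(x)|\le C\varepsilon_n,\qquad|\log(\hat g(x,t)/g(x,t))|\le C\varepsilon_nt .$$

**Proof of Lemma 3.** Write $\varepsilon=\varepsilon_n$ and $r=|\rho|$. Fix a cube $Q$, let $p_Q$ be the value of $p$ at its center, and put

$$S(t)=\mathbb P(X\in Q,\log Y\ge t),\qquad s=\frac{\log(1/\varepsilon)}{rp_Q}-K\log(3K^2)\le t_n .$$

For $x\in Q$ and $t\ge s$, we have $p(x)=p_Q+O(\varepsilon)$ and, since $\varepsilon s\to0$, $\Delta(x,t)=O(\varepsilon)$. Hence

$$\int_t^\infty g(x,v)\,dv=\frac{g(x,t)}{p_Q}(1+O(\varepsilon)),\qquad-(\log S)'=p_Q+O(\varepsilon)\ \text{ a.e. on }[s,\infty).\tag{6}$$

Because $nh^d\varepsilon^{1/r}\sim k$, we also have $2k\le nS(s)\le Ck$ for large $n$.

Set $U_i=S(\log Y_i)$ if $X_i\in Q$ and $\log Y_i\ge s$. Otherwise draw $U_i$ independently and uniformly on $(S(s),1)$. The $U_i$ are independent standard uniform variables. Let $U_{(1)}\le U_{(2)}\le\cdots$ be their order statistics. By Rényi's representation, $\sum_{i\le k}\log(U_{(k+1)}/U_{(i)})$ has a Gamma$(k,1)$ law. Since $k\varepsilon^2\ge\log n$, Chernoff bounds for the binomial and Gamma laws show that, with probability at least $1-4n^{-2}$,

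$$U_{(k+1)}=\frac kn(1+O(\varepsilon)),\qquad\frac1k\sum_{i=1}^k\log\frac{U_{(k+1)}}{U_{(i)}}=1+O(\varepsilon).$$

On this event, $U_{(i)}=S(\log Y_{(i)})$ for $i\le k+1$. By (6), $\hat p=p_Q+O(\varepsilon)$ and $\log Y_{(k+1)}=s+O(1)$. Consequently, for $t\ge t_n$,

$$\log S(t)=\log(k/n)-\hat p\,(t-\log Y_{(k+1)})+O(\varepsilon t).$$

The oscillation of $\log g(\cdot,t)$ on $Q$ is $O(\varepsilon\log(1/\varepsilon)+\varepsilon t)=O(\varepsilon t)$. So (6) also gives $S(t)=h^dg(x,t)e^{O(\varepsilon t)}/\hat p$ for $x\in Q$. Comparing the two expressions for $S(t)$ proves the bounds on $Q$. A union bound over the $h^{-d}\le n$ cubes completes the proof. ∎

### A.2 Proofs of the main results

**Proof of Proposition 1.** i) Every admissible function is at most $p$, since $\|f\|\le I(f)$. The constant $\inf p$ is admissible by the normalization in (A1). Given $x\in E_+$, take admissible functions $b_n$ with $b_n(x)\to Tp(x)$. Their witnesses at $x$ have a limit point in the compact set $p(x)\mathcal G$, and this limit point is a witness for $Tp$.

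If $p\le\lambda p'$, then $Tp/\lambda$ is admissible for $p'$, so $Tp\le\lambda Tp'$. Nonexpansiveness follows, as in [4].

ii) The recursion has the following property.

($*$) If $f\in s\mathcal G_N$ and $x_j$ is the first site at which $f>a_N$, then $p_N(x_j)<s$.

Indeed, if $p_N(x_j)\ge s$, then $f$ would be a competitor in (2) at step $j$.

Let $f_j$ be a maximizer at step $j$. By ($*$), $f_j\le a_N$ on all of $E_N$, so $b_N=\max_jf_j$ extends $a_N$ to $E$. The set $\mathcal G\cup\bigcup_N\mathcal G_N$ is compact, so $(b_N)$ is bounded and equicontinuous. Let $b$ be the uniform limit of a subsequence. Taking limits of the $f_j$ along sites converging to a given $x$ shows that $b$ is admissible.

If $s<\min p$, then by ($*$) no element of $s\mathcal G_N$ exceeds $a_N$ on $E_N$ when $N$ is large. Hence $b\ge\min p>0$.

Now let $f\le b$ have a contact point, with $I(f)<\infty$. For $\delta>0$, approximate $(1+\delta)f$ by elements of $(1+\delta)I(f)\mathcal G_N$. Along the subsequence, these eventually exceed $a_N$ somewhere on $E_N$. By ($*$) and compactness, there is a point $x_\delta$ with

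$$(1+\delta)f(x_\delta)\ge b(x_\delta),\qquad p(x_\delta)\le(1+\delta)I(f).$$

Letting $\delta\downarrow0$ shows that $b$ is a barrier. By Lemma 2, $b=Tp$. ∎

**Proof of Theorem 1.** We use relaxed limits, in the spirit of Barles and Perthame [1]. Put $\ell_t(x)=L(x,e^t)/t$ and

$$a_*(x)=\lim_{h\downarrow0}\liminf_{t\to\infty}\inf_{B(x,h)}\ell_t,\qquad a^*(x)=\lim_{h\downarrow0}\limsup_{t\to\infty}\inf_{B(x,h)}\ell_t .$$

Both functions are lower semicontinuous, and $a_*\le a^*$. Let $m=\min p>0$. Since $\mathbb P(Z(x)\ge t\ell_t(x))\le\mathbb P(Y\ge e^t)$, Lemma 1 gives $\liminf_t\inf_E\ell_t\ge m$. Thus $a_*\ge m$.

*Step 1: $a_*$ is a barrier.* Let $f\le a_*$, with $I(f)<\infty$, have a nonempty contact set $D$. This set is closed. Let $O$ be an open neighborhood of $D$.

On the compact set $E\setminus O$, the function $a_*-f$ is bounded away from $0$. For small $\delta>0$ and $\theta=\delta m/2$, we therefore have $(1+\delta)f+\theta<a_*$ there. By compactness, for all large $t$,

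$$(1+\delta)f+\theta<\ell_t\quad\text{on }E\setminus O .$$

Pick $x_0\in D$ and sequences $s_n\to\infty$, $x_n\to x_0$ with $\ell_{s_n}(x_n)\to f(x_0)\ge m$. For large $n$, the event $\|Z/s_n-(1+\delta)f\|<\theta$ implies, by (5), that $W(x_n)\ge e^{s_n}$ and that $W<e^{s_n}$ outside $O$. It thus implies $X\in O$ and $Y\ge e^{s_n}$.

The large deviation lower bound and Lemma 1 ii) yield $\min_{\overline O}p\le(1+\delta)I(f)$. Let $\delta\downarrow0$ and shrink $O$ to $D$. Lower semicontinuity gives a point of $D$ where $p\le I(f)$.

*Step 2: $a^*$ is admissible.* Fix $x\in E_+$ and $\delta>0$, and let $O=B(x,h)$. By (M1), $\mathbb P(X\in O,Y\ge e^t)\ge e^{-t(p(x)+o(1))}$. If $h$ is small, $\mathbb P(X\in O,Y\ge e^{(1+\delta)t})$ is exponentially smaller than this bound. Hence the event

$$A_t=\{X\in O,\ t\le\log Y<(1+\delta)t\}$$

has probability at least $e^{-t(p(x)+o(1))}$.

For each $\theta>0$, the infimum of $I$ over the closed set $\{f:\operatorname{dist}(f,p(x)\mathcal G)\ge\theta\}$ is strictly larger than $p(x)$, because $I$ has compact level sets. So for large $t$, the event $A_t$ contains outcomes for which $\operatorname{dist}(Z/t,p(x)\mathcal G)<\theta$.

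Choose $s_n\to\infty$ along which $\inf_O\ell_{s_n}$ tends to $\limsup_t\inf_O\ell_t$. After extracting a subsequence, there are outcomes in $A_{s_n}$ for which $f_n=Z/s_n$ converges uniformly to some $f\in p(x)\mathcal G$. By (5),

$$\sup_Of_n\ge\inf_O\ell_{s_n},\qquad f_n<(1+\delta)\ell_{(1+\delta)s_n}\ \text{ on }E .$$

Therefore $\sup_Of\ge\limsup_t\inf_O\ell_t$ and $f\le(1+\delta)a^*$. Let $h$ and $\delta$ tend to $0$ and use the compactness of $p(x)\mathcal G$ once more. We obtain $f\in p(x)\mathcal G$ with $f\le a^*$ and $f(x)\ge a^*(x)$, which is a witness at $x$.

*Step 3: the site index.* By Steps 1 and 2 and Lemma 2, $Tp\le a_*\le a^*\le Tp$ on $E_+$. Write $a$ for the common value. By (5) and Lemma 1 i), for $x\in E_+$ and $h>0$,

$$-t^{-1}\log\mathbb P\big(W(x')\ge e^t\text{ for some }x'\in B(x,h)\big)\sim\inf_{B(x,h)}\ell_t .$$

This proves the first statement.

*Step 4: individual sites.* We already have $\liminf_t\ell_t(x)\ge a(x)$ on $E_+$. Fix $\delta>0$ and $M<\infty$. Choose $h$ so that every element of the compact set $(M+3)\mathcal G$ has modulus of continuity less than $\delta$ at distance $h$. For large integers $j$, the probability that this modulus is at least $\delta$ for $Z/j$ is then at most $e^{-(M+2)j}$.

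Let $S_j$ be the Borel set of points $x$ with $p(x)\le M$ that satisfy the three conditions

$$\ell_j(x)\ge(1+\delta)(a(x)+\delta)+\delta,\qquad\inf_{B(x,h)}\ell_{(1+\delta)j}<a(x)+\delta,$$

$$\mathbb P\big(j\le\log Y<(1+\delta)j\,\big|\,X=x\big)\ge e^{-(M+1)j}.$$

Suppose that $X\in S_j$ and $j\le\log Y<(1+\delta)j$. By (5), $Z(X)/j\ge\ell_j(X)$, while $Z(x')/j<(1+\delta)(a(X)+\delta)$ for some $x'\in B(X,h)$. The modulus of $Z/j$ is then at least $\delta$. It follows that $\mathbb P_X(S_j)\le e^{-j}$ for large $j$.

By the Borel–Cantelli lemma, almost every $x$ belongs to only finitely many $S_j$. For almost every $x$ with $p(x)\le M$, the last two conditions hold for all large $j$, by Step 3 and (M1). So the first condition eventually fails.

Let $\delta\downarrow0$ and $M\uparrow\infty$ along sequences, and use the monotonicity of $L(x,\cdot)$ to pass from integers to real $t$. We get $\ell_t(x)\to a(x)$ for $\mathbb P_X$-almost every $x\in E_+$. Lemma 1 i) completes the proof. ∎

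**Proof of Theorem 2.** i) We pass to the limit in a monotonicity property of supports, a device from optimal transport [15].

First let $\nu=\sum_jm_j\delta_{(x_j,y_j)}$ be finitely supported, with $m_j>0$ and $y_1\ge y_2\ge\cdots$. By (A2), each $Z(x)$ is atomless. We can thus choose $z_1,z_2,\dots$ successively so that

$$\mathbb P(Z(x_i)\ge z_i\text{ for some }i\le j)=m_1+\dots+m_j .$$

Let $(X,Y)=(x_j,y_j)$, where $j$ is the first index with $Z(x_j)\ge z_j$. This pair has law $\nu$. If $\pi$ is the law of $(Z,X,Y)$, then $\pi\otimes\pi$ gives no mass to the open set

$$\{((f,x,y),(f',x',y')):\ y'<y,\ f'(x)>f(x)\}.$$

For a general $\nu$, take finitely supported weak approximations. The corresponding laws $\pi$ are tight. Any limit point $\pi$ has the required marginals and, by the portmanteau theorem, the same property. Let $\Sigma$ be its support, and let $\Gamma$ be the closure of $\{(x,f(x),y):(f,x,y)\in\Sigma\}$. Then

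$$(x,z,y)\in\Gamma,\quad(f',x',y')\in\Sigma,\quad y'<y\quad\Longrightarrow\quad f'(x)\le z.\tag{7}$$

The coordinate $y$ is bounded on each set $\Gamma\cap\{z\le z_0\}$. Otherwise (7) and the compactness of $E$ would give a site with $Z(x)\le z_0$ almost surely, contrary to (A2). These sets are therefore compact, and

$$G(x,z)=\max\{y:(x,z',y)\in\Gamma\text{ for some }z'\le z\},\qquad\max\emptyset=0,$$

is finite, upper semicontinuous and nondecreasing in $z$. Under $\pi$, the associated field satisfies $W(X)\ge Y$.

Let $s>0$ be rational. On $\{Y<s\}$, (7) gives $Z\le L(\cdot,s)$. By (A2), this inequality is almost surely strict at every site, so $\max W<s$. Hence $\max W=Y=W(X)$ almost surely.

ii) The argument is related to demand inversion in discrete choice [2]. Realize the two fields with the same $Z$, and let

$$A=\{(x,y):L(x,y+)<L'(x,y)\}.$$

If $(X',Y')\in A$, then $Z(X')\ge L'(X',Y')>L(X',s)$ for some $s>Y'$, and so $Y>Y'$.

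If $Y>Y'$, then $L(X,Y)\le Z(X)<L'(X,Y)$. Each $L(x,\cdot)$ has countably many jumps, so $L(X,Y)=L(X,Y+)$ almost surely on $\{Y>y_0\}$. Thus $(X,Y)\in A$ almost surely on $\{Y>\max(Y',y_0)\}$.

For $y\ge y_0$, these two facts and $g\le g'$ give

$$\mathbb P(Y>Y',\,Y>y)\le\mathbb P((X,Y)\in A,\,Y>y)\le\mathbb P((X',Y')\in A,\,Y'>y)\le\mathbb P(Y>Y'>y).$$

So $\mathbb P(Y>y\ge Y')=0$ for all $y\ge y_0$, and $Y\le Y'$ almost surely on $\{Y'>y_0\}$. On this event $W(X')\le Y'$, whence

$$L'(X',Y')\le Z(X')\le L(X',Y'+).$$

Since $g'>0$, for $\mu$-almost every $x$ we have $L'(x,s)\le L(x,s+)$ for a dense set of $s>y_0$. Let $s\uparrow y$ within this set. Left-continuity gives $L'(x,y)\le L(x,y)$ for all $y>y_0$, and (5) concludes the proof. ∎

**Proof of Corollary 1.** The bounds follow from Theorem 1 and Proposition 1. The function $Tp$ is continuous because it is the supremum of its witnesses, which are equicontinuous.

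Conversely, let $b$ be continuous with $\min p\le b\le p$. Define

$$v_x=\frac{\min(b(\cdot),b(x))}{p(x)}\,e^{-\operatorname{dist}(\cdot,x)},\qquad\mathcal V=\{v_x:x\in E\}\cup\{1\}.$$

The set $\mathcal V$ is compact and its elements take values in $(0,1]$. Let $Z=\zeta V$, where $\zeta$ is standard exponential and $V$ is independent of $\zeta$, with support $\mathcal V$. By the contraction principle [7, Theorem 4.2.1], (A1) holds with $I(f)=\min\{s:f\in s\mathcal V\}$. Given $V$, the equation $\max(\zeta V-L)=0$ has at most one solution $\zeta$, so (A2) holds.

The function $b$ is admissible, with witness $p(x)v_x$ at $x$. It is also a barrier, as the following two cases show.

- The ratio $v_x/b$ has its unique maximum, $1/p(x)$, at $x$. So if $sv_x$ touches $b$ from below, then $s=p(x)$ and $x$ is the contact point.
- If a constant $s$ touches $b$ from below, then $s=\min b=\min p$, and every minimizer of $p$ is a contact point.

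By Lemma 2, $b=Tp$. Theorem 2 i) supplies a field with this $Z$ and peak law $\nu$. By Theorem 1, its site index is $1/b$. ∎

**Proof of Theorem 3.** For i) and ii) we work on the event of Lemma 3. Part i) follows from Theorem 1 and Proposition 1 i).

ii) The mass of $\hat g$ on $E\times(t_n,\infty)$ is at most $\int_E\int_{t_n}^\infty ge^{C\varepsilon_nt}\,dt\,dx$, which tends to $0$. So $\hat\nu$ is well defined for large $n$. Let $\lambda=1+8KC\varepsilon_n$, with $C$ from Lemma 3. For large $n$ we have $\hat p\ge1/(2K)$, $\lambda<2$ and $t_n\ge8K$. Hence, for $t\ge t_n$,

$$\lambda^{-1}\hat g(x,t/\lambda)=\hat g(x,t)\,e^{\hat p(x)t(1-1/\lambda)-\log\lambda}\ge\hat g(x,t)e^{C\varepsilon_nt}\ge g(x,t),$$

$$\lambda\hat g(x,\lambda t)=\hat g(x,t)\,e^{-\hat p(x)t(\lambda-1)+\log\lambda}\le\hat g(x,t)e^{-C\varepsilon_nt}\le g(x,t).$$

For $t>\lambda t_n$, the left-hand sides are the densities of the peak location and log-maximum of the fields $\hat W^\lambda$ and $\hat W^{1/\lambda}$, respectively. Apply Theorem 2 ii) twice, with the data held fixed. For almost every $x$ and all $y>e^{\lambda t_n}$,

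$$\mathbb P(\hat W(x)^{1/\lambda}\ge y)\le\mathbb P(W(x)\ge y)\le\mathbb P(\hat W(x)^\lambda\ge y).$$

Therefore $\hat q_W^{1/\lambda}\le q_W\le\hat q_W^\lambda$ whenever $q_W\ge e^{2t_n}$.

iii) We localize a tail perturbation of the kind used by Hall and Welsh [13]. Let $x_1,\dots,x_J$ be the centers of the $J=h^{-d}$ cubes. With $r=|\rho|$ and a small constant $\theta>0$, put

$$\delta=\theta\varepsilon_n,\qquad s=r^{-1}\log(1/\varepsilon_n),\qquad p_j(x)=1-\delta\,(1-2|x-x_j|/h)_+ .$$

Define densities for $(X,\log Y)$ on $E\times[0,\infty)$ by $g_0(x,t)=e^{-t}$ and

$$g_j(x,t)=\begin{cases}e^{-t}&\text{if }t\le s,\\ p_j(x)e^{-s-p_j(x)(t-s)}&\text{if }t>s.\end{cases}$$

In the notation of (M2), $c_j=p_je^{-(1-p_j)s}$, which tends to $1$ uniformly. We have $\Delta_j=0$ for $t>s$, and for $t\le s$,

$$|\Delta_j(x,t)|\le2\delta(1+s-t)\le C\theta e^{-rt}\le C\theta e^{-rp_j(x)t}.$$

At distance $u$, the increments of $p_j$ are at most $\delta\min(1,2u/h)\le C\theta u^\beta$. Those of $\log c_j$ are at most $(2+s)\delta\min(1,2u/h)\le C\theta u^\beta\log(e/u)$. So all these laws satisfy (M2) if $\theta$ is small and $n$ is large.

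By Theorem 2 i), they are peak laws of fields with the prescribed law of $Z$. By Theorem 1 and Proposition 1 i), $\max\gamma_W=1$ under $g_0$, while $\max\gamma_W=1/(1-\delta)>1+\delta$ under each $g_j$ with $j\ge1$.

The $\chi^2$ divergence of the exponential law with rate $p$ from that with rate $1$ is $(1-p)^2/(2p-1)$. Thus

$$\chi^2(g_j,g_0)\le2\delta^2h^de^{-s}\le2\theta^2\,\frac{\log n}{n} .$$

The functions $g_j-g_0$ have integral zero and essentially disjoint supports. The $\chi^2$ divergence of $J^{-1}\sum_jg_j^{\otimes n}$ from $g_0^{\otimes n}$ is therefore at most $J^{-1}n^{2\theta^2}$, which tends to $0$ for small $\theta$. So the two error probabilities of any test between these laws add up to at least $1-o(1)$. Applying this to the test $\sup\tilde\gamma>1+\delta/2$ proves iii), with $c_0=\theta/2$. ∎

**Proof of Proposition 2.** By the large deviation principle for Gaussian measures [8, Section 3.4], $\xi/\sqrt{2t}$ has good rate function $\|u\|_H^2$ at speed $t$. Since $\|Z-\xi_+^2/2\|\le C(1+\|\xi\|)$, the fields $Z/t$ and $(\xi/\sqrt{2t})_+^2$ are exponentially equivalent. Contraction and exponential equivalence [7, Theorems 4.2.1 and 4.2.13] give

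$$I(f)=\min\{\|u\|_H^2:u_+^2=f\}.$$

Moreover $u(x)\le\|u\|_H$, with equality exactly for the nonnegative multiples of $R(\cdot,x)$. This proves (A1).

For (A2), it suffices to treat $\max(\xi-L)$ with $L:E\to[-\infty,\infty]$ lower semicontinuous. Cover $E$ by finitely many closed sets $E_j$ on which $R(\cdot,x_j)\ge1/2$. Condition on $\xi-\xi(x_j)R(\cdot,x_j)$, which is independent of $\xi(x_j)$. Then $\max_{E_j}(\xi-L)$ is either infinite or strictly increasing in $\xi(x_j)$, so it vanishes with probability zero.

i) We have $Tp=p$ if and only if $p$ is admissible. The only possible witness at $x$ is $p(x)R(\cdot,x)_+^2$, which gives the criterion.

ii) If $Tp(x)=p(x)$, the same remark gives $p(x)R(\cdot-x)_+^2\le p$, with equality at $x$. Since $\nabla R(0)=0$, this forces $\nabla p(x)=0$ whenever $x$ is interior and the gradient exists.

Elements of $H$ are restrictions of $C^1$ functions, with Lipschitz constant at most $C\|u\|_H$. As $\psi=\sqrt{Tp}$ is the supremum of a bounded subset of $H$, it is Lipschitz.

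A witness at $x$ provides $u\le\psi$ with $u(x)=\psi(x)$ and $\|u\|_H^2\le p(x)$. At an interior point where $\psi$ is differentiable, $\nabla u(x)=\nabla\psi(x)$. The elements of $H$ representing $u(x)$ and $\nabla u(x)$ have Gram matrix $\operatorname{diag}(1,\Lambda)$. Bessel's inequality then gives (3), whose left-hand side equals $\|u_x\|_H^2$.

If $u_x<\psi$ away from $x$, then $(u_x)_+^2$ touches $Tp$ only at $x$. Since $Tp=a_*$ is a barrier, $p(x)\le\|u_x\|_H^2$, which is equality in (3).

Finally, we check (4). Here $H$ consists of the functions $\langle v,e(\cdot)\rangle$, whose norm is the Euclidean norm of $v$. The function $\psi=1+\theta\cos(\cdot)$ is the support function of the unit disc centered at $\theta e(0)$. So $\langle v,e(\cdot)\rangle$ touches $\psi$ from below at $x$ exactly when $v=e(x)+\theta e(0)$, and its squared norm is then $p(x)$. Hence $\psi^2$ is an admissible barrier, and Lemma 2 applies. ∎

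**Proof of Proposition 3.** Write $\operatorname{osc}f=\max f-\min f$. We have $Z=\max_i\log(1+\zeta_iV_i)$. The $i$th term has oscillation at most $\operatorname{osc}\log V_i$, and at most $\log2$ if $\zeta_i\|V_i\|\le1$. For $s>\log2$, the expected number of terms with oscillation larger than $s$ therefore gives the bound

$$\mathbb P(\operatorname{osc}Z>s)\le\mathbb E\big[\|V\|\,\mathbb I\{\operatorname{osc}\log V>s\}\big]\le Ce^{-s^2/C}.\tag{8}$$

The last step uses the Cauchy–Schwarz inequality and the Gaussian tail of $\|\xi\|$.

Thus $Z/t$ is exponentially equivalent to the constant function $Z(x_0)/t$, for any fixed $x_0$. Since $\mathbb P(Z(x_0)>z)\sim e^{-z}$, (A1) holds, and $\mathcal G$ is the set of constants in $[0,1]$.

For (A2), it suffices to treat $\max(\eta-L)$. If $L$ vanishes somewhere, this maximum is almost surely positive. Otherwise it equals $0$ only if $\max\eta/L=1$. The variable $\max\eta/L$ is either Fréchet distributed or identically zero, so this event has probability zero.

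i) All witnesses are constant, so the admissible functions are the constants in $[0,\min p]$. Theorem 1 gives the result.

ii) Let $x^*$ maximize $\gamma_0$. Take $h$ and $\delta>0$ such that $1/\gamma_0\ge1/\gamma_0(x^*)+\delta$ on $B(x,h)$. We always have $\gamma_0(X)Z(X)=\log Y\ge\gamma_0(x^*)Z(x^*)$. So the event $\{X\in B(x,h),\ \log Y\ge t\}$ implies $Z(X)-Z(x^*)\ge\delta t$. By (8), its probability is at most $Ce^{-\delta^2t^2/C}$ for large $t$, and the exponent is infinite. ∎
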